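# Below the Greedy Bound for the Minimum Partial Cover Problem with Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We improve the second-order term in the approximability of *minimum set cover* and *minimum partial cover*. Let $u$ be the number of elements that must be covered. Then

(a) for arbitrary positive costs, a randomized polynomial-time algorithm achieves the ratio $\ln u-(\frac32-o(1))\ln\ln u$, whereas the greedy algorithm guarantees $\ln u+O(1)$ with costs and $\ln u-\ln\ln u+O(1)$ without them;

(b) for $t\le(\ln u)^{O(1)}$, raising the running time to the power $O(t)$ lowers this ratio by a further $\ln t$.

Both ratios are measured against the integral optimum. The algorithm is guided by the prices that the greedy algorithm charges on small random samples of elements.

**Keywords:** Approximation Algorithms, Set Cover, Partial Cover, Randomized Rounding.

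# 1 Introduction

An instance of *minimum set cover* consists of $n$ sets with costs that together cover a base set of $m$ elements. We are asked for a cheapest subcover. In *minimum partial cover* only $u=\lceil pm\rceil$ elements need to be covered, and we may choose which. Extending the bound of Chvátal [3] for $p=1$, Slavík [16] proved that

$$\frac{c_{greedy}}{c_{min}}\le H(u)=1+\frac12+\cdots+\frac1u. \tag{1}$$

His main theorem says that for equal costs

$$\frac{c_{greedy}}{c_{min}}\le \ln u-\ln\ln u+O(1), \tag{2}$$

and this is tight for the greedy algorithm [17].

Other methods reach the same second term. Cygan, Kowalik and Wykurz [4] combine the greedy algorithm with an exact one. For complete covers with costs this gives $\ln m-\ln t-\ln\ln m+O(1)$ in time $m^{O(t)}\,\mathrm{poly}(n)$. Chlamtáč, Friggstad and Georgiou [2] obtain a slightly weaker trade-off by guessing sets of the optimum. Randomized rounding, as analyzed by Srinivasan [18], does not improve on (2). We know of no published polynomial-time ratio in which the coefficient of $\ln\ln u$ exceeds 1, even for complete covers without costs (see [12] for a recent account).

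The leading term cannot be lowered unless P = NP (Feige [6], Dinur and Steurer [5]). Under the Exponential Time Hypothesis, Harris [7] rules out the ratio $\ln m-C\ln\ln m$ for some constant $C$. What remains to be determined is the coefficient of the second term.

### Our Results

We give a randomized polynomial-time algorithm for *minimum partial cover* with arbitrary positive costs whose output satisfies, with probability at least $1/2$,

$$\frac{c_{alg}}{c_{min}}\le \ln u-\frac32\ln\ln u+O\big(\sqrt{\ln\ln u\cdot\ln\ln\ln u}\,\big). \tag{3}$$

This improves (1) by $(\frac32-o(1))\ln\ln u$. It improves (2), and the bound of [4] for $t=1$, by $(\frac12-o(1))\ln\ln u$. The result is asymptotic, and we do not claim that $3/2$ is optimal.

The proof distinguishes two cases, according to the greedy prices on a random sample of about $\ln u$ elements. Section 2 treats high prices. We can then guess the approximate location of many optimal sets and cover elements faster than the greedy algorithm does. Section 3 treats low prices. We show that a suitable rounding in stages keeps the prices low, so that the last $(\ln u)^{3/2-o(1)}$ elements cost only $O(c_{min})$. Section 4 combines the two cases, and Section 5 gives the trade-off with running time. The longer proofs are in the Appendix.

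Several tools are borrowed. The prices are Chvátal's [3], and their geometric mean is a weighted form of the objective of minimum entropy set cover [8]. Section 2 uses the container method [1, 10, 15], whose algorithmic use was studied by Zamir [19], together with a notion of depth modelled on Littlestone's [13]. Section 3 uses the Poisson functional representation of Li and El Gamal [11].

## Preliminaries

**Definition 1** *Let $\mathbf S$ be a cover of $U$ by $n$ sets with positive rational costs $c_S$. Let $m=|U|$, $0<p\le1$ and $u=\lceil pm\rceil$. A $p$-cover is a subcollection of $\mathbf S$ that covers at least $u$ elements. The least cost of a $p$-cover is $c_{min}$.*

Our algorithms *buy* sets. The *demand* $d$ is the number of elements that still have to be covered. For a vector $x=(x_S)\ge0$ write

$$c(x)=\sum_S c_Sx_S,\qquad x(v)=\sum_{S\ni v}x_S,\qquad \operatorname{cov}(x)=\sum_{v\text{ uncovered}}\min(1,x(v)).$$

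Fix a constant $q\ge0$ and an integer $1\le t\le(\ln u)^q$. For (3) take $t=1$. An algorithm is *efficient* if its running time is the input length to the power $O(t)$. Implied constants may depend on $q$. We assume that $u$ is large, since otherwise (1) suffices. Real numbers are computed to polynomial precision, and we suppress the resulting negligible errors. Put

$$\ell=\ln u,\quad L=t\ell,\quad g=\ln L,\quad \Delta=\sqrt{g\ln g},\quad \kappa=2g/L,\quad\eta=L^{-2},$$

$$h=\big\lceil\sqrt{g/\ln g}\,\big\rceil,\quad \Lambda=\ell^{1/h},\quad\gamma=\lceil g^4\rceil,$$

$$r_1=\Big\lfloor\frac{L}{\Lambda\gamma^h}\Big\rfloor,\quad r_j=\gamma^{j-1}r_1,\quad Q=\frac{r_1\sqrt\ell}{g^4}.$$

Then $\ln\Lambda=\Theta(\Delta)$, $r_1=Le^{-O(\Delta)}$, $r_h\le L/(\Lambda g^4)$, $r_1\le Q\le L^{3/2}$, and

$$\ln Q=\ln t+\tfrac32\ln\ln u-O(\Delta). \tag{4}$$

Call an instance *normalized* if its demand is at most $u$, some collection of cost at most 1 meets the demand, and $1/n<c_S\le\kappa$ for all $S$.

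**Lemma 1** *Suppose an efficient algorithm meets the demand of every normalized instance at cost $\ell-\ln Q+O(\Delta)$ with probability at least $1/\ell$. Then an efficient algorithm achieves the ratio $\ell-\ln Q+O(\Delta)$ on all instances with probability at least $1/2$.*

The proof is in the Appendix. From now on the instance is normalized.

### Greedy Algorithm

The greedy algorithm repeatedly buys a set with the least cost per newly covered element. Ties are broken by a fixed order of the sets.

**Lemma 2** *If $c(x)\le K$ and $\operatorname{cov}(x)\ge d+D$ with $D\ge0$, then the greedy algorithm meets the demand at cost at most $K\ln\frac{d+D}{1+D}+\kappa$.*

**Proof:** Let $z$ be the current demand plus $D$. Throughout the run $\operatorname{cov}(x)\ge z$, so some set covers at least $z/K$ new elements per unit cost. Buying $S$ therefore multiplies $z$ by at most $e^{-c_S/K}$. Before the last purchase, $z\ge1+D$. $\square$

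Let $\bar c_S=\max(c_S,L^{-2})$, and let $A=(a_1,\dots,a_r)$ be a tuple of elements with $r\le L$. Treat its positions as distinct elements and cover them greedily with the costs $\bar c$. If position $i$ is first covered by $S$, and $S$ covers $k$ new positions, then the *price* of $i$ is $y_i(A)=\bar c_S/k$. Prices lie in $[L^{-3},1]$, and permuting $A$ permutes them. Put $y(A)=\prod_i y_i(A)$.

**Lemma 3** *(i) For $\beta>0$, a set $S$ contains at most $\beta\bar c_S$ positions of price at least $1/\beta$.*

*(ii) There is $x^A\ge0$ with $\bar c(x^A)=1$ and $x^A(a_i)\ge1/(ry_i(A))$ for all $i$.*

*(iii) If $x\ge0$ and $\bar c(x)\le1$, then $\frac1r\sum_i\ln\big(r\,y_i(A)\,x(a_i)\big)\le\ln H(r)$.*

**Proof:** Prices do not decrease during the run. When a price of at least $1/\beta$ is first charged, all such positions are still uncovered, so (i) follows from the greedy choice. For (ii), give weight $1/(ry)$ to each set bought at price $y$. By (i), the prices inside $S$ sum to at most $H(r)\bar c_S$. Hence $\sum_iy_i(A)x(a_i)\le H(r)$, and (iii) follows by concavity of the logarithm. $\square$

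For nonnegative weights $\mu$ and a probability distribution $\nu$ on the elements, define

$$\Phi_r(\mu)=\frac1r\ln\sum_{A}y(A)\prod_{i=1}^r\mu(a_i),\qquad J_r(\nu)=\operatorname{Ent}(\nu)+\frac1r\,\mathbb E_{A\sim\nu^r}\ln y(A).$$

Here $\operatorname{Ent}$ is entropy in natural units. We have $\ln\sum_v\mu(v)\le\Phi_r(\mu)+3g$. We will use the Gibbs formula

$$\ln\sum_Aw(A)=\max_\rho\big(\operatorname{Ent}(\rho)+\mathbb E_{A\sim\rho}\ln w(A)\big). \tag{5}$$

We also use Hoeffding's inequality [9]. Let $F$ be a symmetric function of $k$ arguments with values in an interval of length $w$. Its average over all $k$-subsets of $N$ independent, identically distributed variables exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\lfloor N/k\rfloor\varepsilon^2/w^2)$.

## 2 Covers with High Prices

In this section $r=r_1$. Let $V$ be a nonempty set of uncovered elements. Let $X$ be a list of $N=\lceil L^5(1+\ln(n+1))\rceil$ elements of $V$, whose entries we regard as distinct points. Time $N^{O(r)}$ is efficient. Indeed $r\le L/g\le t\ell/\ln\ell$, and $(\ell/\ln\ell)\ln\ln(n+2)=O(\ell+\ln n)$.

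Divide the sets into at most $2g$ *classes*

$$\mathbf S_\sigma=\{S:\sigma/2<\bar c_S\le\sigma\},\qquad \sigma=2^iL^{-2}<2\kappa,\quad i\ge0.$$

For $\beta\in\{1,2,4,\dots\}$ with $\beta<Q$, and for a class $\sigma$, put

$$b=\lfloor\beta\sigma\rfloor+1,\qquad\alpha=bg^4/r.$$

Since $b\le2\kappa Q+1$, we have $\alpha\le1/(4g)$.

**Definition 2** *Fix $\beta$, $\sigma$ and $Y\subset X$. A sequence $P$ of points is 0-extendible if it lies in a set of $\mathbf S_\sigma$. It is $(j+1)$-extendible if*

$$E_j(P)=\{v\in Y: Pv\text{ is }j\text{-extendible}\}$$

*has at least $\alpha|Y|$ points. The set $Y$ is $\sigma$-rich if the empty sequence is $b$-extendible. For $|P|<b$, the container of $P$ is $C(P)=E_{b-|P|-1}(P)$.*

All containers can be computed by dynamic programming over the sequences of length at most $b$.

**Lemma 4** *If $Y$ is not $\sigma$-rich, then for every $S\in\mathbf S_\sigma$ some container includes $S\cap Y$ and has fewer than $\alpha|Y|$ points.*

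**Proof:** Take a longest sequence $P$ in $S\cap Y$, of length at most $b$, that is not $(b-|P|)$-extendible. One exists because the empty sequence qualifies. Since $P\subset S$ is 0-extendible, $|P|<b$. By the choice of $P$ we have $|C(P)|<\alpha|Y|$, and by maximality $S\cap Y\subset C(P)$. $\square$

Let $\pi(X)$ be the average of $y(A)$ over $A\in X^r$. The next lemma, proved in the Appendix, shows that high prices produce a large set to which Lemma 4 applies.

**Lemma 5** *One can efficiently list $N^{O(r)}$ pairs $(\beta,Y)$ with the following property. If $\pi(X)>(g^2/Q)^r$, then for some listed pair $|Y|>\beta N/Q$ and $Y$ is not $\sigma$-rich for any $\sigma$.*

We now guess containers for several optimal sets and round a linear program that respects the guess.

**Proposition 1** *Suppose that a collection $\mathbf S^*$ of cost at most 1 covers all but $\eta|V|$ elements of $V$, and that $\Phi_{r}(1_V)>\ln(2g^2|V|/Q)$. Then an efficient algorithm finds, with probability at least $1-e^{-u/8}$, a collection $\mathbf C$ that misses a fraction $\theta$ of $V$, where*

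$$c(\mathbf C)+e\theta\le2-\frac{g^2}{2000\,\ell}. \tag{32}$$

**Proof:** *The sample.* Draw the entries of $X$ independently and uniformly from $V$. Consider the union of $\mathbf S^*$, and all sets $\bigcup_{i\le r}(S_i\cap S_i')$ with $S_i,S_i'\in\mathbf S\cup\{\emptyset\}$. Call $X$ *representative* if the densities of each of these sets in $X$ and in $V$ differ by at most $\eta$. This fails with probability at most $4(n+1)^{2r}e^{-2\eta^2N}\le4e^{-2L}$.

Define $\pi(V)$ in the same way as $\pi(X)$. By hypothesis $\pi(V)>(2g^2/Q)^r$, and always $\pi(V)\ge L^{-3r}\ge e^{-L}$. A random $r$-tuple of indices into $X$ has no repetition with probability at least $1/2$, so $\mathbb E\pi(X)\ge\pi(V)/2$. As $\pi(X)\le1$, we have $\pi(X)\ge\pi(V)/4$ with probability at least $e^{-L}/4$.

Thus, with probability at least $e^{-L}/8$, the list $X$ is representative and $\pi(X)>(g^2/Q)^r$. We try $\lceil e^{2L}\rceil$ samples and may assume that $X$ has both properties.

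*The linear program.* Try every listed pair $(\beta,Y)$, every class $\sigma$, every $1\le s\le\lceil r/b\rceil$, and all containers $C_1,\dots,C_s$. There are $N^{O(r)}$ choices. The variables are vectors $x^0,\dots,x^s\ge0$, with sum $x$, and numbers $z_i(v)\ge0$ for $1\le i\le s$ and $v\in C_i$. Maximize $Z=\sum_{i,v}z_i(v)$ subject to

$$c(x)\le1,\qquad\sum_{v\in V}\min(1,x(v))\ge(1-\eta)|V|,$$

$$\sum_Sx^i_S\le1\quad(i\ge1),\qquad z_i(v)\le x^i(v),\qquad\sum_iz_i(v)\le1.$$

*A good choice.* Take the pair $(\beta,Y)$ given by Lemma 5. Since $|Y|>N/Q\ge4\eta N$, the collection $\mathbf S^*$ covers at least half of $Y$. Assign each covered point of $Y$ to one set of $\mathbf S^*$ containing it. Some class $\sigma$ receives at least $|Y|/(4g)\ge\alpha|Y|$ points.

If $b=1$, this would make $Y$ $\sigma$-rich. Hence $\beta\sigma\ge1$, so $b\le2\beta\sigma$ and $\sigma>2L^{-2}$. All sets in this class therefore have $c_S>\sigma/2$. If $\mathbf S^*$ has $k$ of them, then $k\le2/\sigma$ and $kb\le4\beta$.

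Let $s=\min(k,\lceil r/b\rceil)$. Take the $s$ sets of the class that receive the most points, with their containers from Lemma 4. Let $x^1,\dots,x^s$ be the indicator vectors of these sets, and let $x^0$ indicate the rest of $\mathbf S^*$. This solution shows that the optimum satisfies $Z\ge s|Y|/(4gk)$.

For an optimal solution put $w(v)=\min\big(1,\sum_{i\ge1}x^i(v)^2\big)$. Then $w(v)\ge\sum_iz_i(v)^2$. There are at most $s\alpha|Y|$ variables $z_i(v)$, so the Cauchy–Schwarz inequality gives

$$\frac1N\sum_{v\in X}w(v)\ge\frac{Z^2}{Ns\alpha|Y|}\ge\frac{r}{16g^6Q}\cdot\frac sk\cdot\frac{\beta}{kb}\ge\frac{r^2}{256g^6Q^2}=\frac{g^2}{256\,\ell}.$$

Here we used $s/k\ge\min(1,r/(4\beta))\ge r/(4Q)$.

To pass from $X$ to $V$, draw $S_i$ and $S_i'$ independently from $x^i$ for each $i\ge1$, giving the unused probability to $\emptyset$. The set $\bigcup_i(S_i\cap S_i')$ contains $v$ with probability between $w(v)/2$ and $w(v)$. Since $X$ is representative, the average $\bar w$ of $w$ over $V$ is at least $g^2/(512\ell)-\eta$.

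*Rounding.* Draw one set, or none, from each $x^i$ with $i\ge1$. Independently, take each $S$ with probability $\min(1,x^0_S)$. The expected cost is at most 1. An element $v$ is missed with probability at most

$$e^{-x^0(v)}\prod_{i\ge1}(1-x^i(v))\le e^{-x(v)-w(v)/2}\le e^{-1}\Big(1-\frac{w(v)}3\Big)+1-\min(1,x(v)).$$

Hence $\mathbb E[c(\mathbf C)+e\theta]\le2-\bar w/3+e\eta$, which is below the bound of the proposition. The method of conditional expectations finds such a collection. $\square$

We call a collection that satisfies the inequality of Proposition 1 *fast*. This property can be checked directly.

## 3 Covers with Low Prices

Throughout this section $V$ is a set of uncovered elements and $x^*\ge0$ is a vector, and they satisfy

$$\sqrt u\le|V|\le2u,\qquad c(x^*)=1,\qquad x^*(v)\ge1-1/\ell\ \text{ for }v\in V. \tag{6}$$

We cover $V$ in $h$ stages of decreasing length. Put

$$\lambda_j=\ell/\Lambda^{j-1}\quad(2\le j\le h+1),\qquad\lambda_1=\ln(|V|/Q)+M\Delta-\sum_{j=2}^h\lambda_j,$$

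where $M$ is a large constant. Then $\ell/3\le\lambda_1\le\ell$, $\lambda_{h+1}=1$ and $\lambda_j\le\Lambda\lambda_{j+1}$. Stage $j$ chooses a vector $x$ from the polytope

$$\mathcal P_j=\{x'+x'':\ 0\le x'\le2\lambda_jx^*,\ c(x')=\lambda_j,\ x''\ge0,\ c(x'')=1\}.$$

It then buys each $S$ an independent Poisson number of times, with mean $x_S$.

The elements that survive a stage are correlated, so they need not resemble a random sample. We control them only through the distributions defined next. Against every other distribution, the following stage will be able to gain an additional $3g$.

**Definition 3** *A distribution $\nu$ is $j$-flat if*

$$\nu(S)\le5g\,c_S\ \text{ for all }S,\qquad\text{and}\qquad\sum_Sx^*_S\,|\nu(S)-c_S|\le\frac{8g}{\lambda_{j+1}}.$$

*A set $R\subset V$ is $(j,\Theta)$-good if $\ln|R|\le\Theta+3g$ and $J_{r_j}(\nu)\le\Theta$ for every $j$-flat distribution $\nu$ on $R$.*

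Write $e^{-x}1_R$ for the weights equal to $e^{-x(v)}$ on $R$ and zero elsewhere. Put $\delta_j=3\sqrt{\kappa(\lambda_j+1)}$. Lemmas 6, 7 and 8 are proved in the Appendix. The first describes one stage.

**Lemma 6** *Let $\emptyset\ne R\subset V$, $x\in\mathcal P_j$ and $\Theta=\Phi_{r_j}(e^{-x}1_R)$. With probability at least $1/2$, the stage costs at most $\lambda_j+1+\delta_j$ and the part of $R$ left uncovered is $(j,\Theta+\delta_j+2)$-good.*

Goodness concerns independent samples only, while (5) involves arbitrary distributions on tuples. The next lemma connects the two. The *marginal* of a distribution on tuples is the law of the entry in a uniformly random position.

**Lemma 7** *Let $2\le j\le h$, and let $\rho$ be a distribution on $r_j$-tuples with marginal $\nu$. Then*

$$\frac1{r_j}\big(\operatorname{Ent}(\rho)+\mathbb E_\rho\ln y(A)\big)\le J_{r_{j-1}}(\nu)+O(\ln g).$$

With the minimax theorem, this yields a vector for the next stage.

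**Lemma 8** *Let $2\le j\le h$, and let $R$ be nonempty and $(j-1,\Theta)$-good. An efficient algorithm finds, with probability at least $1/2$, a vector $x\in\mathcal P_j$ with*

$$\Phi_{r_j}(e^{-x}1_R)\le\Theta-\lambda_j+O(\ln g).$$

After the last stage we use the greedy algorithm.

**Lemma 9** *If $R$ is $(h,\Theta)$-good with $\Theta\le-\ln(5g)-2$, then the greedy algorithm covers $R$ at cost at most 1.*

**Proof:** We claim that for every nonempty $B\subset R$ some set has $|S\cap B|>5g\,c_S|B|$. The greedy cost is then at most $\ln|R|/(5g)+\kappa\le1$.

Suppose the claim fails for $B$. The uniform distribution $\nu$ on $B$ is then $h$-flat, because $|\nu(S)-c_S|\le5g\,c_S$ and $\lambda_{h+1}=1$. Some set meets $B$, so $|B|\ge1/(5g\kappa)\ge r_h$.

Draw $A\sim\nu^{r_h}$, and let $m_i$ be the multiplicity of $a_i$ in $A$. Suppose the greedy run on $A$ covers $k$ new positions with a set $S$. The sum of $1/m_i$ over these positions counts distinct elements of $S\cap B$, so it is at most $5g\,c_S|B|$. By concavity, the average of $\ln(k/m_i)$ over them is at most $\ln(5g\,c_S|B|)$. Summing over the run gives

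$$\ln y(A)\ge-r_h\ln(5g|B|)-\sum_i\ln m_i.$$

Since $\mathbb E\ln m_i\le\ln(1+r_h/|B|)\le1$, we get $J_{r_h}(\nu)\ge-\ln(5g)-1>\Theta$, a contradiction. $\square$

**Proposition 2** *Assume (6) and $\Phi_{r_1}(1_V)\le\ln(2g^2|V|/Q)$. Then an efficient algorithm covers $V$ at cost $\ln(|V|/Q)+O(\Delta)$ with probability at least $4^{-h}$. Its first stage uses $x=(\lambda_1+1)x^*$.*

**Proof:** For this $x\in\mathcal P_1$ we have $x(v)\ge\lambda_1-1$ on $V$. Hence $\Phi_{r_1}(e^{-x}1_V)\le\Phi_{r_1}(1_V)-\lambda_1+1$. In later stages choose $x$ by Lemma 8, and apply Lemma 6 in every stage. We stop early if $V$ is covered. Each stage succeeds with conditional probability at least $1/4$.

We have $\delta_1=O(\sqrt g)$ and $\delta_j\le3$ for $j\ge2$. If all stages succeed, the remainder is $(h,\Theta)$-good with

$$\Theta=\ln(2g^2|V|/Q)-\sum_{j\le h}\lambda_j+O(h\ln g+\sqrt g)=-M\Delta+O(\Delta).$$

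The implied constant does not depend on $M$, so Lemma 9 applies once $M$ is large enough. The total cost is at most $\sum_{j\le h}(\lambda_j+1+\delta_j)+1=\ln(|V|/Q)+O(\Delta)$. $\square$

## 4 Partial Covers with General Costs

The algorithm for a normalized instance follows. It stops as soon as the demand is met.

**Step 1.** Simulate the greedy algorithm. If its cost is at most $2\ell/3$, or if $\lceil\ell/8\rceil$ fast collections have been bought, buy its sets and stop.

**Step 2.** Find $x^*$ maximizing $\operatorname{cov}(x)$ subject to $c(x)=1$. Let $V$ be the set of uncovered elements with $x^*(v)\ge1-1/\ell$.

**Step 3.** Run the algorithm of Proposition 1 on $V$. If it finds a fast collection, buy it and go to Step 1.

**Step 4.** Run the algorithm of Proposition 2 on $V$, and meet any remaining demand greedily.

We first show that $V$ is close to the set covered by an optimal solution.

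**Lemma 10** *In Step 2, condition (6) holds and $(1-L^{-3})d\le|V|\le(1+L^{-4})d$. Moreover, some collection of cost at most 1 covers all but $\eta|V|$ elements of $V$.*

**Proof:** The greedy cost exceeds $2\ell/3$. By Lemma 2, $\ln d\ge2\ell/3-1$, and every $x$ with $c(x)\le3$ has $\operatorname{cov}(x)<(1+L^{-4})d$.

Let $U^*$ be the set of new elements covered by a collection of cost at most 1 that meets the demand. Adding $2x^*$ to the indicator vector of that collection shows that $|V\cup U^*|<(1+L^{-4})d$. Since $|U^*|\ge d$, we get $|V\setminus U^*|\le L^{-4}d$.

Let $W$ be the sum of $x^*(v)$ over the uncovered elements outside $V$. Then $|V|+W=\,$at least $\operatorname{cov}(x^*)\ge d$, and

$$\operatorname{cov}(2x^*)\ge|V|+(1+1/\ell)W\ge d+(d-|V|)/\ell.$$

Hence $d-|V|\le\ell L^{-4}d\le L^{-3}d$. All the assertions follow. $\square$

**Proposition 3** *On a normalized instance, the algorithm meets the demand at cost $\ell-\ln Q+O(\Delta)$ with probability at least $1/\ell$.*

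**Proof:** A fast collection $\mathbf C$ costs at most 2. By Lemma 10 it leaves a demand $d'\le d-(1-\theta)|V|\le(\theta+L^{-3})d$. If $d'\ge1$, the inequality $\ln z\le ez-2$ gives

$$c(\mathbf C)+\ln(d'/d)\le-\frac{g^2}{2000\,\ell}+eL^{-3}\le-\frac{16g}\ell.$$

Let $\Gamma$ be the amount spent on the first $i$ fast collections. Then $\Gamma\le\ell/4+2$, and while the demand is positive,

$$\Gamma+\ln d\le\ell-16gi/\ell. \tag{7}$$

If the algorithm stops before Step 4, its cost is at most $11\ell/12+2$ or, by (7) and Lemma 2, at most $\ell-2g+\kappa$. Both bounds suffice, since $\ln Q\le3g/2$.

Suppose it reaches Step 4. By Lemma 10 and Proposition 1, the hypotheses of Proposition 2 then hold, outside an event of probability at most $\ell e^{-u/8}$. If that algorithm succeeds, (7) shows that $V$ has been covered at total cost $\ell-\ln Q+O(\Delta)$.

It remains to meet the rest of the demand. At the start of Step 4, split the uncovered elements outside $V$ into $U_1$, where $x^*(v)>1/2$, and $U_2$, where $x^*(v)\le1/2$. Let $W_1$ and $W_2$ be the sums of $x^*(v)$ over these parts. Then $d\le|V|+W_1+W_2$.

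An element of $U_1$ survives the first stage with probability at most $e^{-\ell/6}$. So, except with probability $\ell e^{-\ell/6}$, at least $(1-1/\ell)|U_1|\ge W_1$ of these elements are covered. If $k$ elements of $U_2$ have been covered, the remaining demand $d''$ is at most $W_2-k$, while $\operatorname{cov}(2x^*)\ge2W_2-k\ge2d''$. By Lemma 2, meeting it costs at most $2\ln2+\kappa$.

The probability of success is at least $4^{-h}-\ell e^{-\ell/6}-\ell e^{-u/8}\ge1/\ell$. $\square$

Take $t=1$. Proposition 3, Lemma 1 and (4) then give our main result.

**Theorem 1** *There is a randomized polynomial-time algorithm for* minimum partial cover *with arbitrary positive costs that always returns a $p$-cover and, with probability at least $1/2$, satisfies*

$$\frac{c_{alg}}{c_{min}}\le\ln u-\frac32\ln\ln u+O\big(\sqrt{\ln\ln u\cdot\ln\ln\ln u}\,\big),$$

*where $u=\lceil pm\rceil\to\infty$. For $p=1$ this is a bound for* minimum set cover *with costs.*

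**Note:** Independent repetition makes the probability of failure exponentially small. Lemma 1 and Proposition 1 use an integral optimum, so the theorem does not bound the ratio to the fractional optimum.

## 5 Further Improvements

The preceding arguments were carried out for general $t$. They therefore prove the following as well.

**Theorem 2** *Fix $q\ge0$. For every integer $1\le t\le(\ln u)^q$ there is a randomized algorithm for* minimum partial cover *with arbitrary positive costs, running in time $I^{O(t)}$ on inputs of length $I$, that with probability at least $1/2$ satisfies*

$$\frac{c_{alg}}{c_{min}}\le\ln u-\ln t-\frac32\ln\ln u+O\big(\sqrt{\ln\ln u\cdot\ln\ln\ln u}\,\big).$$

For complete covers with polynomially many sets, the running time has the same form as in [4], and the ratio is smaller by $(\frac12-o(1))\ln\ln m$ throughout this range of $t$.

The coefficient $3/2$ comes from two constraints. Lemma 6 needs samples of size at most about $1/\kappa$, and Proposition 1 needs $Q$ to be at most about $\sqrt\ell$ times the sample size. We do not know whether either constraint can be relaxed.

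# Appendix

**Proof**[Lemma 1]: If an optimal $p$-cover has at most $t$ sets, exhaustive search finds it. Otherwise guess its $t$ costliest sets. The largest of their costs determines $c_{min}$ within a factor $n$. So we can also guess $B$ with $c_{min}\le B\le(1+1/\ell)c_{min}$. Scale the costs so that $B=1$. The factor $1+1/\ell$ changes the desired ratio by only $O(1)$.

Buy the guessed sets, at total cost $c_0\le1$. If each of them costs more than $\kappa$, then $c_0\ge t\kappa=2g/\ell$. By (1), the greedy algorithm of [16] completes the cover at total cost at most

$$c_0+(1-c_0)(\ell+1)\le\ell+1-2g\le\ell-\ln Q+1.$$

Otherwise all remaining optimal sets cost at most $\kappa$, and we delete the sets that cost more. Buy all sets of cost at most $1/n$, spending at most 1. Remove the sets already bought, the covered elements, and the elements lying in no remaining set. The resulting instance is normalized.

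For each guess, run the given algorithm $\lceil\ell\rceil$ times within its time bound. Return the cheapest $p$-cover found, including the greedy cover of the original instance among the candidates. $\square$

**Proof**[Lemma 5]: Let $f=\lfloor2r/g^3\rfloor$, and fix $\beta<Q$. A *record* is a word of length at most $f$, made of sequences of points of $X$, each followed by a separator. It determines a set $Y$ as follows. Start with $Y=X$. For each sequence $P$ in turn, take the least $\sigma$ for which the current $Y$ is $\sigma$-rich, and delete $C(P)$ from $Y$. Discard the record if there is no such $\sigma$ or if $|P|\ge b$.

List the resulting pairs $(\beta,Y)$. There are at most $(N+2)^f$ for each $\beta$. Suppose that no listed pair has the stated property. We will show that $\pi(X)\le(g^2/Q)^r$.

Call a tuple *$\beta$-sparse* if every set $S$ contains at most $\beta\bar c_S$ of its positions. Given a $\beta$-sparse tuple in $X^l$ with $l\le r$, we construct a record. Initially $Y=X$ and all positions are unused. While $|Y|>\beta N/Q$, perform the following round.

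Take the least $\sigma$ for which $Y$ is $\sigma$-rich, and let $P$ be empty. As long as $C(P)$ contains the entry at an unused position, append that entry to $P$ and mark the position used. The sequence $P$ always remains $(b-|P|)$-extendible. It cannot reach length $b$, since a set of $\mathbf S_\sigma$ would then contain $b>\beta\sigma$ positions. So the round ends with $|P|<b$ and $|C(P)|\ge\alpha|Y|$. Write down $P$ and a separator, and delete $C(P)$ from $Y$. The entries at all unused positions remain in $Y$.

A round writes at most $b$ symbols and multiplies $|Y|$ by at most $\exp(-bg^4/r)$. At the start of every round $|Y|>N/Q$. Hence the length after any round is at most $(r/g^4)(\ln Q+1)\le2r/g^3$. Every intermediate $Y$ is thus listed, so by our supposition the required $\sigma$ always exists.

There are at most $(r+2)^f$ patterns of used positions and separators. A pattern and the entries at its used positions determine the final $Y$. This set has density at most $\beta/Q$ and contains all the other entries. So a uniformly random tuple in $X^l$ is $\beta$-sparse with probability at most

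$$\big((r+2)Q\big)^f(\beta/Q)^l. \tag{8}$$

For $\beta\ge Q$ this bound is trivial.

Now label each position of $A\in X^r$ by the power $\beta$ of two with $1/\beta\le y_i(A)<2/\beta$. There are at most $5g$ labels. By Lemma 3(i), the positions labelled $\beta$ form a $\beta$-sparse tuple. For a fixed labelling, the tuples belonging to different labels are independent. Summing over labellings and using (8),

$$\pi(X)\le(5g)^r\big((r+2)Q\big)^{5gf}(2/Q)^r\le(10eg/Q)^r\le(g^2/Q)^r,$$

because $5gf\ln((r+2)Q)\le30r/g\le r$. $\square$

**Proof**[Lemma 6]: Write $r=r_j$. Let $R'$ be the part of $R$ left uncovered, and let $\Gamma$ be the cost, counted with multiplicity. For $A\in R^r$ put

$$\psi(A)=\sum_Sx_S\big(1[S\text{ misses }A]\,e^{rc_S}-1\big).$$

The Poisson generating function gives $\mathbb E\big[e^{r\Gamma}\,1[A\in(R')^r]\big]=e^{\psi(A)}$. Therefore the random variable

$$W=e^{r\Gamma}\sum_{A\in(R')^r}y(A)\exp\Big(-\psi(A)-\sum_ix(a_i)\Big)$$

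has mean $e^{r\Theta}$. Also $\mathbb E|R'|\le e^{\Theta+3g}$. The cost $\Gamma$ has mean $c(x)=\lambda_j+1$ and variance at most $\kappa c(x)$. By the inequalities of Chebyshev and Markov, with probability at least $1-1/9-2e^{-2}>1/2$,

$$|\Gamma-c(x)|\le\delta_j,\qquad\ln|R'|\le\Theta+3g+2,\qquad\ln W\le r(\Theta+1).$$

Assume these three inequalities. Let $\nu$ be any $j$-flat distribution on $R'$, and put $D_S=\nu(S)-c_S$. We have $-rD_S\le r\kappa\le1$, and $e^z\le1+z+z^2$ for $z\le1$. So for $A\sim\nu^r$,

$$\mathbb E\psi(A)\le\sum_Sx_S(e^{-rD_S}-1)\le-r\sum_Sx_SD_S+r^2\sum_Sx_SD_S^2.$$

Moreover $\mathbb E\sum_ix(a_i)=r\sum_Sx_S\nu(S)$. Applying (5) with $\rho=\nu^r$ gives

$$\frac1r\ln W\ge\Gamma-c(x)+J_r(\nu)-r\sum_Sx_SD_S^2.$$

By flatness, $|D_S|\le5g\,c_S\le5g\kappa$. Writing $x=x'+x''$ as in the definition of $\mathcal P_j$, we obtain

$$r\sum_Sx_SD_S^2\le r\cdot5g\kappa\Big(2\lambda_j\frac{8g}{\lambda_{j+1}}+5g\Big)\le\frac{210\,g^3\Lambda r}{L}\le1.$$

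Hence $J_r(\nu)\le\Theta+\delta_j+2$. $\square$

**Proof**[Lemma 7]: Write $r=r_{j-1}$ and $r'=r_j=\gamma r$. Let $\varphi(v)\in[-3g,0]$ be the expected logarithm of the price of $v$ in a tuple consisting of $v$ and $r-1$ independent samples from $\nu$. By symmetry, $J_r(\nu)=\operatorname{Ent}(\nu)+\mathbb E_\nu\varphi$.

*Selecting $A$ from independent samples.* Take $r'$ independent infinite streams of independent samples from $\nu$. We select $a_i$ from stream $i$, at an index $I_i$, by the method of [11].

Given $a_1,\dots,a_{i-1}$, let $w$ be the density, with respect to $\nu$, of the conditional law of the next entry under $\rho$. Attach to the entries of stream $i$ the arrival times $T_1<T_2<\cdots$ of an independent unit-rate Poisson process. Select the entry $v$ that minimizes $T/w(v)$.

The pairs $(v,T/w(v))$ form a Poisson process whose intensity is $w\nu$ times Lebesgue measure. So $a_i$ has the required law, and the minimum $\tau$ is an independent exponential variable of mean 1. Given $a_i$ and $\tau$, the other entries form the original process restricted to $T>\tau w(v)$. The expected number of earlier entries is thus at most $\tau w(a_i)$.

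Conditionally on $a_1,\dots,a_{i-1}$, it follows that

$$\mathbb E\ln I_i\le\mathbb E\ln(1+w(a_i))\le\mathbb E\ln w(a_i)+\ln2,$$

where the last step uses Jensen's inequality and $\mathbb E[1/w(a_i)]\le1$. The resulting tuple $A$ has law $\rho$. Since $\nu$ is the marginal of $\rho$, the chain rule gives

$$\frac1{r'}\sum_i\mathbb E\ln I_i\le\operatorname{Ent}(\nu)-\frac{\operatorname{Ent}(\rho)}{r'}+\ln2. \tag{9}$$

*Covering the streams.* Let $D=\lceil\log_2L^3\rceil$. For $0\le k\le D$, *pool $k$* consists of the first $2^k$ entries of every stream. It has $N_k=2^kr'$ entries. Let $x^{(k)}$ be the average of the vectors $x^B$ of Lemma 3(ii) over all $r$-subsets $B$ of this pool.

Consider an entry of the pool with value $v$. Average the logarithm of its price over the subsets $B$ that contain it. By Hoeffding's inequality, this average exceeds $\varphi(v)+1$ with probability at most $\exp(-2\gamma/(9g^2))$. The pools have at most $4L^4$ entries in total. So with probability at least $1-1/(3g)$ there is no such excess for any entry of any pool.

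A fraction $r/N_k$ of the subsets contain a given entry. On the event just described, Lemma 3(ii) and Jensen's inequality give

$$x^{(k)}(v)\ge e^{-\varphi(v)-1}/N_k\qquad\text{for every entry }v\text{ of pool }k.$$

If $I_i\le2^D$, then $a_i$ belongs to a pool with $N_k\le2I_ir'$. If $I_i>2^D$, then $x^A(a_i)\ge1/r'\ge e^{-\varphi(a_i)}/(I_ir')$. Let $x$ be the average of $x^{(0)},\dots,x^{(D)}$ and $x^A$. Then $\bar c(x)=1$, and for every $i$,

$$r'x(a_i)\ge\frac{e^{-\varphi(a_i)}}{2e(D+2)I_i}.$$

Lemma 3(iii) now gives

$$\frac1{r'}\ln y(A)\le\frac1{r'}\sum_i\big(\varphi(a_i)+\ln I_i\big)+\ln\big(2e(D+2)H(r')\big).$$

The last term is $O(\ln g)$. On the exceptional event the inequality holds with an additional $3g$, since its left side is nonpositive. Take expectations and apply (9). $\square$

**Proof**[Lemma 8]: Write $r=r_j$ and $\lambda=\lambda_j$. For a distribution $\rho$ on $R^r$ with marginal $\nu$, put $G(\rho)=\big(\operatorname{Ent}(\rho)+\mathbb E_\rho\ln y(A)\big)/r$. By (5),

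$$\Phi_r(e^{-x}1_R)=\max_\rho\Big(G(\rho)-\sum_Sx_S\nu(S)\Big).$$

The expression in parentheses is concave in $\rho$ and affine in $x$. By the minimax theorem, a suitable $x$ exists if for each $\rho$ some $x\in\mathcal P_j$ makes this expression at most $\Theta-\lambda+O(\ln g)$. By (6), $\sum_Sx^*_S\nu(S)\ge1-1/\ell$.

If $\nu$ is $(j-1)$-flat, then $G(\rho)\le\Theta+O(\ln g)$ by Lemma 7 and goodness. The vector $x=(\lambda+1)x^*$ has $\sum_Sx_S\nu(S)\ge\lambda-1$, as required.

If $\nu$ is not $(j-1)$-flat, we use $G(\rho)\le\ln|R|\le\Theta+3g$. It suffices to achieve $\sum_Sx_S\nu(S)\ge\lambda+3g$. There are two cases.

(i) Some set has $\nu(S)>5g\,c_S$. Take $x'=\lambda x^*$, and let $x''$ put weight $1/c_S$ on $S$. The sum is at least $\lambda-1+5g$.

(ii) With $D_S=\nu(S)-c_S$, we have $\sum_Sx^*_S|D_S|>8g/\lambda$. Put $\xi=\sum_Sx_S^*c_S\operatorname{sgn}D_S\in[-1,1]$ and

$$x'_S=\lambda x^*_S\Big(1+\frac{\operatorname{sgn}D_S-\xi}2\Big).$$

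Then $0\le x'\le2\lambda x^*$ and $c(x')=\lambda$. Since $\sum_Sx_S^*D_S\ge-1/\ell$,

$$\sum_Sx'_S\nu(S)=\lambda+\lambda\Big(1-\frac\xi2\Big)\sum_Sx^*_SD_S+\frac\lambda2\sum_Sx^*_S|D_S|\ge\lambda-\frac32+4g.$$

Take $x''=x^*$.

To find $x$, we minimize the convex function $\Phi_r(e^{-x}1_R)$ over the pairs $(x',x'')$. Their domain has diameter $O(\ell n)$, because $c_S>1/n$. The partial derivative with respect to $x_S$ is minus the expected fraction of positions of $A$ that lie in $S$, where $A\in R^r$ has probability proportional to $y(A)\prod_ie^{-x(a_i)}$.

To sample $A$, draw its entries independently with probabilities proportional to $e^{-x(v)}$, and accept with probability $y(A)\ge L^{-3r}\ge e^{-L}$. This gives unbiased gradient estimates of norm $O(\sqrt n)$ in efficient expected time. After $T$ steps, averaged projected stochastic gradient descent has expected error $O(\text{diameter}\cdot\text{norm bound}/\sqrt T)$ [14]. Polynomially many steps make this at most $1/4$.

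Stop the computation at four times the bound on its expected running time. By Markov's inequality, with probability at least $1/2$ it finishes with error at most 1. $\square$
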